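# Worst-Case Rates of Estimation for Identifiable DINA and DINO Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability of a diagnostic classification model is commonly taken to justify root-$N$ inference, where $N$ is the number of subjects. This paper determines how badly that step can fail for the DINA and DINO models once identifiability is no longer required on the entire parameter space. For every $K\ge4$ we construct a test with $K$ attributes and an interior parameter value at which the Q-matrix and all other parameters are globally identifiable, but the best locally uniform rate of estimation is $N^{-1/(2r)}$ with $r=(K-\lceil\log_2K\rceil)!$. Conversely, at every identifiable interior point of every DINA model, maximum likelihood with known $Q$ attains this rate with $r=4^KK!/2$. The worst exponent therefore satisfies $\log r=K\log K+O(K)$. A second construction gives a full-dimensional ball of globally identifiable parameters over which the minimax rate is $N^{-1/(2r)}$, with $r\ge1.35^K$ for large $K$. Both tests have complete Q-matrices and at least three items per attribute. Of the conditions of Chen, Liu, Xu and Ying (2015), they violate only the requirement of a second identity submatrix.

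KEY WORDS: diagnostic classification models, Łojasiewicz exponent, minimax rate, Q-matrix, singular Fisher information

## 1 Introduction

A diagnostic test uses the responses to $J$ items to infer which of $K$ binary attributes, such as skills or disorders, a subject has. Its Q-matrix records the attributes involved in each item. In the DINA model (Junker and Sijtsma, 2001) and the DINO model (Templin and Henson, 2006), the remaining unknowns are a slipping and a guessing probability for each item, together with the distribution of the attribute profiles.

Chen et al. (2015) proved that all these quantities are identifiable if the Q-matrix contains two identity submatrices and each attribute appears in at least three items. They stated as a general principle that identifiable parameters have asymptotically normal maximum likelihood estimators (their Section 2.2), and they applied it in their Corollary 1. They also noted that the second identity submatrix is hard to provide in practice (their Remark 3). We ask what remains of the passage from identifiability to root-$N$ estimation when that submatrix is absent.

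We obtain three results, all for interior parameter values.

First, suppose that $k\ge2$ attributes lack a second single-attribute item. With about $\log_2k$ further attributes, we construct a population at which the model is globally identifiable and the Q-matrix is recovered with exponentially small error probability. Yet no estimator of the other parameters improves on the rate $N^{-1/(2\cdot k!)}$ uniformly near that point. With eight attributes and fourteen items, this rate is $N^{-1/240}$.

Second, the example is nearly the worst possible. For any test with at least three items per attribute and $k$ such attributes, the exponent $k!$ cannot be replaced by anything larger than $2^{k-1}k!$. A bound of the same type holds for all Q-matrices.

Third, slow rates do not require any nonidentifiable parameter nearby. We construct a ball of globally identifiable parameters whose minimax exponent grows exponentially in $K$. The principle does hold for the DINA model when *every* interior parameter is identifiable, and we include a proof. In particular, our examples do not contradict Corollary 1 of Chen et al. (2015). They show how far it can be extended.

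Earlier work on these models has mainly asked whether the parameters are identifiable. After Liu et al. (2013), Chen et al. (2015) and Xu and Zhang (2016), Gu and Xu (2019, 2021) found the exact conditions for identifiability on the entire parameter space, with $Q$ known and unknown. Gu and Xu (2021) and Gu (2023) treat designs that are identifiable only at some parameter values, and Lin and Xu (2026) treat incomplete Q-matrices. The closest observation to ours is in Gu and Xu (2021, Section 3.1), whose simulations show larger errors near a nonidentifiable set. These papers do not determine rates at identifiable points with singular information.

That identifiability can coexist with singular information is classical (Rothenberg, 1971; Sargan, 1983; Rotnitzky et al., 2000). Slow rates are well understood for finite mixtures (Ho and Nguyen, 2016; Heinrich and Kahn, 2018). In the setting of the latter paper, the exponent is linear in the number of components. The general link between rates and inverse Hölder inequalities is standard; see Yang and Wu (2026) for a recent account. Our constructions borrow the idea of multiplying orders of contact along a chain of equations, as in Kollár (1999, Example 1). That example cannot be used directly, because the equations available in our designs are multilinear with positive coefficients.

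Section 2 states the results, and Section 3 discusses their scope. The proofs are in the appendices.

## 2 The rate results

### 2.1 The DINA and DINO models

Write $[K]=\{1,\dots,K\}$, and let $S_j\subseteq[K]$ be the set of attributes marked in row $j$ of $Q$. An item is *pure* if $|S_j|=1$. A subject with profile $\boldsymbol\alpha\in\{0,1\}^K$ has ideal responses $\xi_j=\prod_{i\in S_j}\alpha_i$. In the DINA model, the responses $R_1,\dots,R_J$ are independent given $\boldsymbol\alpha$, and

$$P(R_j=1\mid\boldsymbol\alpha)=g_j+\delta_j\xi_j,\qquad \delta_j=c_j-g_j. \tag{1}$$

Here $g_j$ is the guessing probability and $1-c_j$ is the slipping probability.

It is convenient to index a profile by the attributes that it *lacks*. Thus $p(z)$ is the probability that $\{i:\alpha_i=0\}=z$. We put $\theta=(\mathbf c,\mathbf g,\mathbf p)$ and write $P_{Q,\theta}$, or $P_\theta$, for the distribution of the response vector. The data are $N$ independent response vectors.

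Complementing all responses and attributes turns a DINO model into a DINA model with the same Q-matrix. By this duality (Chen et al., 2015, Appendix A), every result below also holds for the DINO model.

### 2.2 Identifiability and its order

Let $\bar\Theta$ be the set of all $\theta$ for which $\mathbf p$ is a probability vector and $0\le g_j\le c_j\le1$. Its interior $\Theta$ is given by $p(z)>0$ and $0<g_j<c_j<1$. True parameters always lie in $\Theta$, so Conditions A1 and A2 of Chen et al. (2015) hold. Competing parameters range over $\bar\Theta$. We keep their labels for three conditions on the design.

- **A3** Every attribute has a pure item, that is, $Q$ is complete.
- **A5** Every attribute is required by three or more items.
- **A6** Every attribute has two or more pure items.

Under A3 we order the items so that $S_i=\{i\}$ for $i\le K$. We call these items the *anchors* and write $Q^*$ for the remaining rows.

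**Definition 1** *A point $\theta\in\Theta$ is identifiable given $Q$ if no other $\theta'\in\bar\Theta$ has $P_{Q,\theta'}=P_{Q,\theta}$. The matrix $Q$ is identifiable at $\theta$ if $P_{Q',\theta'}=P_{Q,\theta}$, for a binary $J\times K$ matrix $Q'$ and $\theta'\in\bar\Theta$, implies that $Q'$ is a column permutation of $Q$, written $Q'\sim Q$. If both properties hold, $(Q,\theta)$ is globally identifiable.*

We use $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the $\ell_1$ distance between distributions. The letters $a$ and $C$, when used as constants, are positive and never depend on $N$.

**Definition 2** *Let $\theta$ be identifiable given $Q$. Its order is the infimum of the numbers $r\ge1$ for which there is a constant $C$ with*

$$|\theta'-\theta|^r\le C\,\|P_{\theta'}-P_\theta\|\qquad\text{for all }\theta'\in\bar\Theta. \tag{2}$$

Let $\hat\theta$ maximize the likelihood over $\bar\Theta$. When $Q$ is unknown, we also maximize over all binary $J\times K$ matrices. If the maximizer satisfies $\hat Q\sim Q$, we relabel its attributes so that $\hat Q=Q$. The following standard facts translate orders into rates.

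**Proposition 1** *Let $B\subset\Theta$ be compact.*

*(i) If (2) holds for all $\theta\in B$ with a common $C$, then $\sup_{\theta\in B}E_\theta|\hat\theta-\theta|=O(N^{-1/(2r)})$ when $Q$ is known. If, in addition, $Q$ is identifiable at each point of $B$, the same holds when $Q$ is unknown, and $\sup_{\theta\in B}P_\theta(\hat Q\nsim Q)$ decays exponentially in $N$.*

*(ii) Suppose that for all small $t>0$ there are $\theta_t,\theta'_t\in B$ with $|\theta_t-\theta'_t|\ge at$ and $\|P_{\theta_t}-P_{\theta'_t}\|\le Ct^r$. Then there are $a'>0$ and $t_N\to0$ with the following property. For large $N$, every estimator, even with $Q$ known, has error at least $a'N^{-1/(2r)}$ with probability at least $1/4$ under $\theta_{t_N}$ or under $\theta'_{t_N}$.*

### 2.3 The worst rate at an identifiable point

Let $k\ge2$ and $2^n>k$. Consider the following matrix, with $K=k+n$ attributes and $J=k+3n$ items:

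$$Q=\begin{pmatrix}\mathcal I_k&\mathbf 0\\ \mathbf 0&\mathcal I_n\\ \mathbf 0&\mathcal I_n\\ \mathbf 1_{n\times k}&\mathcal I_n\end{pmatrix}. \tag{3}$$

It satisfies A3 and, since $n\ge2$, also A5. Condition A6 fails for the first $k$ attributes.

**Theorem 1** *Let $Q$ be the matrix (3), and fix any item parameters with $0<g_j<c_j<1$. There is a positive $\mathbf p$ such that $\theta=(\mathbf c,\mathbf g,\mathbf p)$ has the following properties, where $r=k!$.*

*(a) The pair $(Q,\theta)$ is globally identifiable, (2) holds, and the order of $\theta$ is exactly $r$. Hence $E_\theta|\hat\theta-\theta|=O(N^{-1/(2r)})$, and $P_\theta(\hat Q\nsim Q)$ decays exponentially.*

*(b) There are $a>0$ and $\theta_N\to\theta$ such that, for large $N$, every estimator has error at least $aN^{-1/(2r)}$ with probability at least $1/4$ under $\theta$ or under $\theta_N$. This is so even if $Q$ is known.*

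*(c) Maximum likelihood is this slow at $\theta$ itself. Whether or not $Q$ is known, there is $a>0$ with*

$$\liminf_{N\to\infty}P_\theta\big(|\hat\theta-\theta|\ge aN^{-1/(2r)}\big)>0.$$

**Example 1** *Set all slipping and guessing probabilities to $0.2$. The choice $(k,n)=(5,3)$ gives 8 attributes, 14 items and the rate $N^{-1/240}$. The choice $(k,n)=(7,3)$ gives 10 attributes, 16 items and the rate $N^{-1/10080}$.*

The next theorem limits how much worse any example can be. Its exponents do not depend on the number of items.

**Theorem 2** *Let $Q$ be any binary $J\times K$ matrix, and let $\theta\in\Theta$ be identifiable given $Q$.*

*(a) $Q$ is complete, and (2) holds with $r=4^KK!/2$.*

*(b) If A5 holds and exactly $k\ge1$ attributes have only one pure item, then (2) holds with $r=2^{k-1}k!$.*

*(c) If A5 holds and the columns of $Q^*$ are distinct, then (2) holds with $r=1$ and the Fisher information at $\theta$ is nonsingular.*

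**Corollary 1** *Let $r^*_K$ be the supremum of the orders of all identifiable interior points of all DINA models with $K\ge4$ attributes. Then*

$$(K-\lceil\log_2K\rceil)!\;\le\;r^*_K\;\le\;4^KK!/2,$$

*and so $\log r^*_K=K\log K+O(K)$.*

**Proof of Corollary 1.** Apply Theorem 1 with $n=\lceil\log_2K\rceil$ and $k=K-n$, then Theorem 2(a) and Stirling's formula. ■

### 2.4 Slow rates on a ball of identifiable points

Theorem 1 concerns a single identifiable point. One might hope that regular behavior returns when all nearby points are identifiable too. It does not. Define

$$r_1=r_2=r_3=1,\qquad r_b=r_{b-1}+r_{b-2}+r_{b-3}\quad(b\ge4),$$

so that $r_4,r_5,\dots$ are $3,5,9,17,31,\dots$

**Theorem 3** *Let $L\ge3$, $\binom{n}{\lfloor n/2\rfloor}\ge L+1$, $K=2L+n$ and $r=r_{L+1}$. There is a $(3K-4)\times K$ matrix $Q$, satisfying A3 and A5, with the following property. For any item parameters with $0<g_j<c_j<1$, there is a full-dimensional closed ball $B\subset\Theta$, whose center has these item parameters, such that:*

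*(a) $(Q,\theta)$ is globally identifiable for every $\theta\in B$;*

*(b) whether or not $Q$ is known,*

$$\inf_{\tilde\theta}\ \sup_{\theta\in B}E_\theta|\tilde\theta-\theta|\asymp N^{-1/(2r)},$$

*where the infimum is over all estimators, and maximum likelihood attains this rate.*

*For every sufficiently large $K$, one can choose $L$ and $n$ so that $r\ge1.35^K$.*

**Remark 1** *For a matrix without zero rows, Gu and Xu (2019, Theorem 1) show that all parameter values are identifiable if and only if A3 and A5 hold and $Q^*$ has distinct columns. Designs satisfying A5 and A6 are a special case. By Theorem 2(c), identifiability everywhere therefore does imply nonsingular information. Theorem 3 shows that "everywhere" cannot be replaced by "on an open set", even though the competing parameters are unrestricted.*

**Remark 2** *The proofs show that the lower bounds hold separately for the vector of guessing probabilities and for the vector of mastery rates $P(\alpha_i=1)$; see (7).*

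## 3 Concluding remarks

Without the second identity submatrix, global identifiability of the true parameter still gives a polynomial rate of convergence. The exponent, however, can be factorial in the number of attributes. In our examples the discrete parameter $Q$ is learned exponentially fast, and the difficulty lies in the continuous parameters.

The populations in Theorems 1 and 3 are specially constructed, and we do not claim that they are typical. All rates are for fixed $K$ as $N\to\infty$. The rate in Theorem 3 is a worst case over the ball, not the rate at each of its points. We do not know the exact worst order between $k!$ and $2^{k-1}k!$, or whether a factorial exponent can occur on a ball of identifiable points.

## A Some technical constructions

**Vanishing moments.** We center the responses at item parameters, as in the T-matrix transformation of Liu et al. (2013) and Chen et al. (2015, Proposition 3). Let $A$ be a set of items and $j\notin A$ an item with $S_j\subseteq\bigcup_{l\in A}S_l$. For every $\theta'\in\bar\Theta$ and every function $h$ of the responses outside $A\cup\{j\}$,

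$$E_{\theta'}\Big[(c'_j-R_j)\prod_{l\in A}(R_l-g'_l)\;h\Big]=0. \tag{4}$$

Indeed, the conditional expectation given $\boldsymbol\alpha$ contains the factor $(1-\xi_j)\prod_{l\in A}\xi_l=0$. We refer to this as (4) for $(j,A,h)$.

**A multilinear system.** Suppose that $Q$ satisfies A3 and A5 and has no zero row. Let $G$ be the set of attributes with only one pure item, and let $H=[K]\setminus G$. Let $\mathcal L$ be the family of unions of rows of $Q^*$, including the empty union. For $u\in\mathbb R^G$, set $u_i=0$ on $H$ and write $u^z=\prod_{i\in z}u_i$. Let $F^p(u)$ be the vector with entries

$$F^p_{S,y}(u)=\sum_{\emptyset\ne z\subseteq S\cap G}p(z\cup y)\,u^z,\qquad S\in\mathcal L,\quad y\subseteq[K]\setminus S. \tag{5}$$

When all $u_i<1$, define $\theta^u$ from $\theta$ by changing only the guessing parameters of the anchors in $G$ and the population:

$$g_i^u=g_i-\frac{\delta_iu_i}{1-u_i},\qquad \sum_{z:\,z\cap T=\emptyset}p^u(z)=\sum_zp(z)\,u^{z\cap T}\quad(T\subseteq[K]). \tag{6}$$

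The second equation determines $\mathbf p^u$ by inclusion–exclusion. For small $u$ we have $\theta^u\in\Theta$. For other $u$, we define $P_{\theta^u}$ by the same polynomial formula. Taking $T=\{i\}$ gives

$$P_{\theta^u}(\alpha_i=1)=P_\theta(\alpha_i=1)+u_iP_\theta(\alpha_i=0). \tag{7}$$

In particular, $|\theta^u-\theta|\asymp|u|$ for small $u$.

Gu and Xu (2019, Section 4) note that under A3 and A5 the only item parameters that can fail to be identified are the guessing parameters of the anchors. We need a quantitative version of this fact.

**Proposition 2** *Let $Q$ satisfy A3 and A5 and have no zero row.*

*(i) $P_{\theta^u}-P_\theta=\Lambda(\theta,u)F^p(u)$, where the matrix $\Lambda(\theta,u)$ is continuous and has full column rank. Moreover, every $(\theta^u)^{u'}$ equals $\theta^{u''}$ for some $u''$.*

*(ii) For every compact $B\subset\Theta$ there are $C,\Delta_0>0$ with the following property. If $\theta\in B$, $\theta'\in\bar\Theta$ and $\Delta=\|P_{\theta'}-P_\theta\|\le\Delta_0$, then the numbers $u_i=(g_i-g'_i)/(c_i-g'_i)$, $i\in G$, are less than 1, and*

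$$|\theta'-\theta^u|\le C\Delta,\qquad |F^p(u)|\le C\Delta,\qquad|\theta'-\theta|\le C(|u|+\Delta).$$

**Proposition 3** *Let $Q$ be as in Proposition 2. Then $Q$ is identifiable at every $\theta\in\Theta$ such that*

$$p([K])>\tfrac12,\qquad p(\{i\})>\sum_{\emptyset\ne z\subseteq G\setminus\{i\}}p(z\cup\{i\})\quad\text{for all }i\in[K]. \tag{8}$$

**From weights to populations.** In both of our designs, $|H|\ge2$ and every row of $Q^*$ meets $H$. Hence $p([K])$ appears neither in (5) nor in the second part of (8). Given positive weights $\omega(z)$ for $z\ne[K]$, put

$$p(z)=\zeta\,\eta^{|z\cap G|}\,\omega(z)\quad(z\ne[K]), \tag{9}$$

and give the remaining mass to $z=[K]$. Here $|z\cap G|$ denotes cardinality. For small enough $\eta,\zeta>0$, this is a positive probability vector satisfying (8). With $F^\omega$ defined as in (5),

$$F^p_{S,y}(u)=\zeta\,\eta^{|y\cap G|}\,F^\omega_{S,y}(\eta u). \tag{10}$$

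**Two algebraic facts.** For $w\in\mathbb R^k$, define the linear forms $m_s=\sum_{i=1}^ki^sw_i$ and the Hankel determinants $D_d=\det(m_{s+s'})_{0\le s,s'<d}$. The Cauchy–Binet formula gives Heine's classical identity

$$D_d=\sum_{z\subseteq[k],\ |z|=d}\ \prod_{i<l,\ i,l\in z}(l-i)^2\;w^z. \tag{11}$$

Thus $D_d$ is multilinear, and every square-free monomial of degree $d$ has a positive coefficient in it. Define $\mathbf f=(f_1,\dots,f_k)$ by

$$f_1=m_0,\qquad f_d=m_{d-2}+D_d\quad(2\le d\le k). \tag{12}$$

**Proposition 4** *The only zero of $\mathbf f$ is $w=0$. Near it, $v=(f_2,\dots,f_k)$ and $t=m_{k-1}$ form an analytic coordinate system, in which*

$$f_1=\varphi(t)+O(|v|),\qquad|\varphi(t)|\asymp|t|^{k!}.$$

*Consequently, $|w|^{k!}\le C|\mathbf f(w)|$ near $0$.*

**Proposition 5** *Let $\Phi$ be a real polynomial in $n$ variables, of degree at most $e$ in each. If $\Phi(0)=0$ and $\Phi>0$ on a punctured neighborhood of $0$, then $\Phi(x)\ge a|x|^{e^nn!}$ near $0$.*

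Proposition 5 is a version, for separate degrees, of the effective Łojasiewicz inequalities of Gwoździewicz (1999) and Kollár (1999). We follow their method of counting critical points.

## B Proof of Theorems

If $\theta$ is identifiable given $Q$, compactness bounds $\|P_{\theta'}-P_\theta\|$ from below outside any neighborhood of $\theta$. It is then enough to check (2) for $\theta'$ near $\theta$.

**Proof of Theorem 1.** Here $G=[k]$, and $H$ has $2^n-1\ge k$ proper subsets. Choose a map $y\mapsto d(y)$ from these subsets onto $[k]$. Let $f=f_1+\dots+f_k$. For $\emptyset\ne z\subseteq G$ and $y\subsetneq H$, let $\omega(z\cup y)$ be the coefficient of $w^z$ in $f+f_{d(y)}$. This coefficient is positive by (11) and (12). Set all other weights to 1, and define $\mathbf p$ by (9) so that (8) holds. By Proposition 3, $Q$ is identifiable at $\theta$.

The members of $\mathcal L$ that meet $G$ are the unions of $G$ with a nonempty subset of $H$. Hence the entries of $F^\omega$ that are not identically zero are exactly the polynomials $f+f_d$, $1\le d\le k$, with repetitions. The matrix $\mathcal I_k+\mathbf 1\mathbf 1^\top$ is invertible. So (10) and Proposition 2(i) give

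$$|F^p(u)|\asymp|\mathbf f(\eta u)|,\qquad P_{\theta^u}-P_\theta=\tilde\Lambda(u)\,\mathbf f(\eta u), \tag{13}$$

where $\tilde\Lambda(u)$ is continuous and has full column rank.

*Parts (a) and (b).* If $P_{\theta'}=P_\theta$, Proposition 2(ii) gives $\theta'=\theta^u$ with $\mathbf f(\eta u)=0$. Proposition 4 forces $u=0$, so $\theta$ is identifiable given $Q$. For $\theta'$ near $\theta$, the same two propositions give $|u|^r\le C\Delta$, and (2) follows.

Let $w(t)$ be the point with coordinates $(v,t)=(0,t)$ in Proposition 4, and let $\theta_t=\theta^{w(t)/\eta}$. Then $\mathbf f(w(t))=(\varphi(t),0,\dots,0)$, so for small $t>0$

$$|\theta_t-\theta|\asymp t,\qquad\|P_{\theta_t}-P_\theta\|\asymp t^r. \tag{14}$$

Thus the order is exactly $r$. The remaining claims in (a) and (b) follow from Proposition 1.

*Part (c).* Let $M$ be a constant to be chosen. Put $t_N=(M/\sqrt N)^{1/r}$, $u_N=w(t_N)/\eta$ and $\theta_N=\theta^{u_N}$. By (21) below and Markov's inequality, the event

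$$\mathcal E_N=\big\{\|P_{\hat Q,\hat\theta}-P_{\theta_N}\|\le4\cdot2^{J/2}/\sqrt N\big\}$$

has probability at least $1/2$ under $\theta_N$. If $Q$ is known, read $\hat Q=Q$.

On $\mathcal E_N$, global identifiability and compactness imply that $\hat Q=Q$ for large $N$ and that $\hat\theta\to\theta$ uniformly. Apply Proposition 2(ii) at $\theta_N$, with $B$ a fixed ball around $\theta$, and then the last assertion of Proposition 2(i). This gives $\hat u\to0$ with $|\hat\theta-\theta^{\hat u}|\le C_1/\sqrt N$. Here and below, the constants $C_i$ do not depend on $M$. By (13),

$$\|\tilde\Lambda(\hat u)\mathbf f(\eta\hat u)-\tilde\Lambda(u_N)\mathbf f(\eta u_N)\|\le C_2/\sqrt N.$$

Now $\mathbf f(\eta u_N)=O(N^{-1/2})$, and both matrices tend to $\tilde\Lambda(0)$. Hence $|\mathbf f(\eta\hat u)-\mathbf f(\eta u_N)|\le C_3/\sqrt N$ for large $N$.

Let $(\hat v,\hat t)$ be the coordinates of $\eta\hat u$. The last inequality gives $|\hat v|\le C_3/\sqrt N$, and then

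$$|\varphi(\hat t)-\varphi(t_N)|\le C_4/\sqrt N.$$

Choose $M$ so large that $|\varphi(t_N)|\ge(C_4+1)/\sqrt N$ for large $N$. Then $|\varphi(\hat t)|\ge N^{-1/2}$. Since $r\ge2$, it follows that $|\hat\theta-\theta|\ge aN^{-1/(2r)}$ on $\mathcal E_N$.

Finally, $\chi^2(P_{\theta_N}\|P_\theta)=O(1/N)$ by (14). The Cauchy–Schwarz inequality gives

$$\tfrac14\le P_{\theta_N}(\mathcal E_N)^2\le P_\theta(\mathcal E_N)\,\{1+\chi^2(P_{\theta_N}\|P_\theta)\}^N.$$

Thus $P_\theta(\mathcal E_N)$ is bounded away from zero. ■

**Proof of Theorem 2.** A zero row would leave its guessing parameter free, so $Q$ has none. If attribute $i$ had no pure item, mass could be moved between the profile with no attribute and the profile with attribute $i$ alone. So $Q$ is complete.

*Part (a).* Regard $(\mathbf c',\mathbf g')$ as unknowns in the two systems

$$E_\theta\big[(c'_i-R_i)(R_j-g'_j)\,h\big]=0\qquad(j>K,\ i\in S_j), \tag{15}$$

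$$E_\theta\Big[(c'_j-R_j)\prod_{i\in S_j}(R_i-g'_i)\,h\Big]=0\qquad(j>K). \tag{16}$$

In each equation, $h$ ranges over the products of the responses not already present. By (4), the true item parameters solve both systems.

We show that they form an isolated solution. Let $(\mathbf c',\mathbf g')$ be a nearby solution, put $Y_j=(R_j-g'_j)/(c'_j-g'_j)$, and define

$$\mu(\xi)=E_\theta\prod_jY_j^{\xi_j}(1-Y_j)^{1-\xi_j},\qquad\xi\in\{0,1\}^J.$$

This signed measure has total mass 1. Since $c'_jY_j+g'_j(1-Y_j)=R_j$, applying the response mechanism (1) with parameters $(\mathbf c',\mathbf g')$ to $\mu$ returns $P_\theta$.

By (15), $\mu(\xi)=0$ if $\xi_j=1$ and $\xi_i=0$ for some $j>K$ and $i\in S_j$. By (16), $\mu(\xi)=0$ if, for some $j>K$, $\xi_j=0$ and $\xi_i=1$ for all $i\in S_j$. Hence $\mu$ is supported on the $2^K$ ideal response patterns. On them it is close to $\mathbf p$, and so it is positive. We have obtained a point of $\Theta$ with response distribution $P_\theta$. Therefore $(\mathbf c',\mathbf g')=(\mathbf c,\mathbf g)$.

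The two systems involve disjoint sets of unknowns, so the truth is an isolated solution of each. Consider either one. Let $x\in\mathbb R^K$ collect its anchor unknowns, with true value $x_0$, and let $y_j$, $j>K$, be its other unknowns. Up to sign, each equation for item $j$ has the form $U(x)-y_jV(x)=0$, with $U$ and $V$ multilinear. Taking $h=1$ gives one such equation $U_j-y_jV_j=0$ with $V_j(x_0)\ne0$. Eliminating $y_j=U_j/V_j$ shows that $x_0$ is an isolated real zero of the polynomials

$$UV_j-U_jV=(U-y_jV)V_j-(U_j-y_jV_j)V. \tag{17}$$

Their sum of squares $\Phi$ has degree at most 4 in each of the $K$ variables.

Now let $\theta'$ be near $\theta$, and put $\Delta=\|P_{\theta'}-P_\theta\|$. By (4), its item parameters satisfy (15) and (16) up to $O(\Delta)$. So $\Phi(x)=O(\Delta^2)$ by (17), and Proposition 5 yields $|x-x_0|=O(\Delta^{1/r})$ with $r=4^KK!/2$. The same error bound follows for $y_j=U_j(x)/V_j(x)+O(\Delta)$. It also follows for $\mathbf p'$, because

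$$P_{\theta'}(\alpha_i=1\text{ for all }i\in T)=E_{\theta'}\prod_{i\in T}\frac{R_i-g'_i}{c'_i-g'_i}\qquad(T\subseteq[K]). \tag{18}$$

*Part (b).* A small nonzero root $u$ of $F^p$ would give $\theta^u\ne\theta$ in $\Theta$ with $P_{\theta^u}=P_\theta$. So $0$ is an isolated root. Apply Proposition 5, with $e=2$ and $n=k$, to the sum of squares of the entries of $F^p$. This gives $|u|^{2^{k-1}k!}\le C|F^p(u)|$ near $0$. Proposition 2(ii) now yields (2).

*Part (c).* Let $T_i\in\mathcal L$ be the union of the rows of $Q^*$ that omit attribute $i$. Then $[K]\setminus T_i$ consists of the attributes whose columns in $Q^*$ are entrywise at most column $i$. Since the columns are distinct, the indicator vectors of these $K$ sets form a unitriangular matrix in a suitable order. Also $[K]\in\mathcal L$. Hence the indicator vectors of the members of $\mathcal L$ span $\mathbb R^K$.

The linear part of $F^p_{S,\emptyset}$ is $\sum_{i\in S}p(\{i\})u_i$. Thus the derivative of $F^p$ at $0$ is injective, and Proposition 2(ii) gives (2) with $r=1$. It follows that $\theta'\mapsto P_{\theta'}$ has an injective derivative at $\theta$. Since all response patterns have positive probability, the Fisher information is nonsingular. ■

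**Proof of Theorem 3.** We first construct the design and a family of weights. We then find a curve along which the system (5) nearly vanishes. Finally, we show that the resulting exponent is valid for all nearby weights.

*Step 1: the design.* Let $G$ be the disjoint union of pairs $G_i=\{i,\bar i\}$, $1\le i\le L$, and put $G_{L+1}=\emptyset$. Let $H$ consist of $n$ further attributes. Choose distinct sets $H_1,\dots,H_{L+1}\subset H$ of size $\lfloor n/2\rfloor$, and put $y_b=H\setminus H_b$. For $b\ge4$, write $I_b=\{b-3,b-2,b-1\}$.

The matrix $Q^*$ consists of two pure items for each attribute in $H$, together with the following blocks.

- Block 1 has the $L$ rows $G_i\cup H_1$.
- Block $b\in\{2,3\}$ has the single row $G_{b-1}\cup G_b\cup H_b$.
- Block $b\in\{4,\dots,L+1\}$ has the three rows $S^{b,i}=S^b\setminus G_i$, $i\in I_b$. Their union is $S^b=G_{b-3}\cup G_{b-2}\cup G_{b-1}\cup G_b\cup H_b$.

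With the anchors, there are $K+2n+L+2+3(L-2)=3K-4$ items. Conditions A3 and A5 hold, and $G$ is the set of attributes with only one pure item.

For $0\le t<1$ and $z\subseteq G$, let $\omega_t(z\cup y_b)=1+\beta_b(z)$, and let all other weights be 1. The function $\beta_b$ is zero except for the following values:

$$\begin{aligned}
&\beta_b(\{b\})=\tfrac12,\quad\beta_b(\{b-1\})=-\tfrac12&&(b=2,3),\\
&\beta_b(\{b\})=1&&(4\le b\le L),\\
&\beta_b(I_b)=2,\quad\beta_b(I_b\setminus\{i\})=-t^{r_i}\ \ (i\in I_b)&&(4\le b\le L+1).
\end{aligned}$$

For $w\in\mathbb R^G$ we use the convention $w_{L+1}=w_{\overline{L+1}}=0$.

*Step 2: a curve of near solutions.* Define $w(t)$ by $w_i=t^{r_i}$ and $(1+w_i)(1+w_{\bar i})=1$ for $i\le L$. Then $|w(t)|\asymp t$. We claim that

$$|F^{\omega_t}(w(t))|\le t^r. \tag{19}$$

For each $S\in\mathcal L$, the set $S\cap G$ is a union of pairs. So the constant part of the weights contributes $\prod_{i\in S\cap G}(1+w_i)-1=0$ to the entry indexed by $(S,y)$. This entry can therefore be nonzero only if $y\cap H=y_b$ for some $b\ge2$, and it then equals

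$$\sum_{\emptyset\ne z\subseteq S\cap G}\beta_b\big(z\cup(y\cap G)\big)\,w^z.$$

In that case $S\cap H\subseteq H_b$. No other $H_{b'}$ is contained in $H_b$, so $S$ is a union of rows of block $b$ and pure rows.

For $b=2,3$, the sum is either trivially zero or equals $(w_b-w_{b-1})/2=0$. For $b\ge4$, put $\tau=\prod_{i\in I_b}w_i=t^{r_b}$. Only three cases have nonzero terms:

| $S\cap G$ | $y\cap G$ | value of the entry |
|---|---|---|
| $S^{b,i}\cap G$ | $\emptyset$ | $w_b-\tau$ |
| $S^{b,i}\cap G$ | $\{i\}$ | $(2-1-1)\prod_{l\in I_b\setminus\{i\}}w_l$ |
| $S^b\cap G$ | $\emptyset$ | $w_b+2\tau-3\tau$ |

All three values vanish when $b\le L$. When $b=L+1$, each is $0$ or $-t^r$. This proves (19).

*Step 3: an inequality for all nearby weights.* We claim that there are $\kappa,C>0$ such that

$$|w|^r\le C|F^\omega(w)|\qquad\text{whenever }|\omega-\omega_0|\le\kappa\text{ and }|w|\le\kappa. \tag{20}$$

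Take $\kappa<1/2$. Write $F=F^\omega(w)$, $\varepsilon=|F|$, $\rho_i=|w_i|+|w_{\bar i}|$ and $\sigma_i=w_i+w_{\bar i}$. Put $\pi_b=\rho_{b-1}$ for $b=2,3$, and $\pi_b=\prod_{i\in I_b}\rho_i$ for $b\ge4$. The implied constants in this step do not depend on $\kappa$.

The entry of $F$ indexed by $(G_i\cup H_1,y_1)$ equals $\sigma_i+O(\kappa\rho_i)$. Hence

$$\sigma_i=O(\varepsilon+\kappa\rho_i),\qquad|w_i|=\rho_i/2+O(\varepsilon+\kappa\rho_i). \tag{20a}$$

For $b=2,3$, the entry indexed by the row of block $b$ and by $y_b$ equals

$$\sigma_{b-1}+\sigma_b+(w_b-w_{b-1})/2+O(\kappa\rho_b+\kappa\pi_b).$$

Together with (20a), this gives

$$\rho_b=\pi_b+O(\varepsilon+\kappa\rho_b+\kappa\pi_b). \tag{20b}$$

For $b\ge4$, consider the combination

$$\Gamma_b=\sum_{i\in I_b}\Big\{2F_{S^{b,i},\,y_b}+\sum_{\emptyset\ne x\subseteq G_i}w^xF_{S^{b,i},\,x\cup y_b}\Big\}-4F_{S^b,\,y_b}.$$

It is $O(\varepsilon)$. Expanding it gives $\Gamma_b=\sum_z\gamma(z)\,\omega(z\cup y_b)\,w^z$, where $z$ ranges over the nonempty subsets of $S^b\cap G$ and the integers $\gamma(z)$ do not depend on $\omega$.

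To compute $\gamma(z)$, suppose that $z$ meets exactly $s$ of the three pairs $G_i$, $i\in I_b$. If $z$ is contained in one of them, then $\gamma(z)=4+0-4=0$. Otherwise, $\gamma(z)=2(3-s)+s-4=2-s$. The terms of $\Gamma_b$ thus fall into three groups.

- If $z\subseteq G_b$, then $\gamma(z)=2$.
- If $z$ is disjoint from $G_b$, then $\gamma(z)=-1$ when $s=3$, and $\gamma(z)=0$ otherwise.
- Every other term is $O(\kappa\rho_b)$.

The cancellation in the second group holds for all weights, which is why the construction survives perturbation. Replacing $\omega$ by $\omega_0$ in the surviving terms, we obtain

$$2(\sigma_b+w_b)-\prod_{i\in I_b}\sigma_i-2\prod_{i\in I_b}w_i=O(\varepsilon+\kappa\rho_b+\kappa\pi_b).$$

By (20a), $\prod_{i\in I_b}\sigma_i=O(\varepsilon+\kappa\pi_b)$ and $\prod_{i\in I_b}|w_i|=\pi_b/8+O(\varepsilon+\kappa\pi_b)$. Therefore

$$\rho_b=\pi_b/4+O(\varepsilon+\kappa\rho_b+\kappa\pi_b). \tag{20c}$$

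Fix $\kappa$ small enough to absorb the terms that contain it in (20b) and (20c). For $2\le b\le L+1$ we then have

$$\rho_b\le C(\pi_b+\varepsilon),\qquad\pi_b\le C(\rho_b+\varepsilon).$$

Since $\pi_b\le\rho_{b-1}$, the first inequality gives $|w|\le C(\rho_1+\varepsilon)$ by induction. The second gives $\rho_1^{r_b}\le C(\rho_b+\varepsilon)$, again by induction. This is immediate for $b\le3$, and for $b\ge4$

$$\rho_1^{r_b}=\prod_{i\in I_b}\rho_1^{r_i}\le C\prod_{i\in I_b}(\rho_i+\varepsilon)\le C(\pi_b+\varepsilon)\le C(\rho_b+\varepsilon),$$

where $C$ may increase from one expression to the next. As $\rho_{L+1}=0$, we conclude that $\rho_1^r\le C\varepsilon$. Since $\varepsilon$ is bounded, (20) follows.

*Step 4: the ball.* Choose $\eta\le\kappa$ and $\zeta$ so that (9), applied to $\omega_0$, gives a population satisfying (8). For small $t$, let $\mathbf p_t$ come from $\omega_t$ with the same $\eta$ and $\zeta$, and put $\theta_t=(\mathbf c,\mathbf g,\mathbf p_t)$. Take a closed ball $B\subset\Theta$ around $\theta_0$, small enough that at each of its points (8) holds and the weights defined by (9) are within $\kappa$ of $\omega_0$. By Proposition 3, $Q$ is identifiable throughout $B$.

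Let $\theta\in B$, $\theta'\in\bar\Theta$ and $\Delta=\|P_{\theta'}-P_\theta\|$. Since $p([K])>1/2$ on the compact set $B$, there is a threshold $\Delta_1\in(0,\Delta_0]$ such that $\Delta\le\Delta_1$ implies

$$g'_i\le E_\theta R_i+\Delta<(c_i+g_i)/2\qquad(i\le K).$$

The vector $u$ of Proposition 2(ii) then has $|u|<1$, so (20) applies to $w=\eta u$. With (10), this gives $|u|^r\le C\Delta$, and hence (2). For $\Delta>\Delta_1$, (2) is trivial. Thus (2) holds uniformly on $B$. This proves (a) and, by Proposition 1(i), the upper bound in (b).

For the lower bound, let $\theta'_t=(\theta_t)^{w(t)/\eta}$. For small $t$, both $\theta_t$ and $\theta'_t$ lie in $B$, and $|\theta_t-\theta'_t|\asymp t$. By (10), (19) and Proposition 2(i), $\|P_{\theta_t}-P_{\theta'_t}\|\le Ct^r$. Proposition 1(ii) now applies.

Finally, $1.83^3<1.83^2+1.83+1$, so $r_{L+1}\ge1.83^{L-2}$ by induction. For large $K$ we may take $n=O(\log K)$ with the same parity as $K$. Since $1.35^2<1.83$, the last assertion follows. ■

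## C Proof of Propositions

**Proof of Proposition 1.** Let $\mathbb P_N$ be the empirical distribution, and read $\hat Q=Q$ when $Q$ is known. The definition of the maximum likelihood estimator gives

$$\mathrm{KL}(\mathbb P_N\|P_{\hat Q,\hat\theta})\le\mathrm{KL}(\mathbb P_N\|P_\theta)\le\chi^2(\mathbb P_N\|P_\theta).$$

The right side has mean $(2^J-1)/N$. Pinsker's inequality and the triangle inequality yield

$$\|P_{\hat Q,\hat\theta}-P_\theta\|^2\le8\chi^2(\mathbb P_N\|P_\theta),\qquad E_\theta\|P_{\hat Q,\hat\theta}-P_\theta\|^2\le8\cdot2^J/N. \tag{21}$$

For known $Q$, part (i) follows from (2) and Jensen's inequality.

If $Q$ is identifiable throughout $B$, the compact sets $\{P_{Q,\theta}:\theta\in B\}$ and $\{P_{Q',\theta'}:Q'\nsim Q,\ \theta'\in\bar\Theta\}$ are disjoint. They are therefore a positive distance apart. The response probabilities are bounded below on $B$. So the first inequality in (21) and Hoeffding's inequality show that $P_\theta(\hat Q\nsim Q)$ is exponentially small, uniformly on $B$. This completes (i).

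For (ii), we have $\mathrm{KL}(P_{\theta_t}\|P_{\theta'_t})\le Ct^{2r}$. Let $t_N$ be a small enough multiple of $N^{-1/(2r)}$. The two distributions of the sample are then within total variation distance $1/2$. No estimate is at distance less than $at_N/2$ from both points. So the two error probabilities sum to at least $1/2$. ■

**Proof of Proposition 2.** *Part (i).* Let $Y_j=(R_j-g^u_j)/(c_j-g^u_j)$, where $\mathbf g^u$ is the guessing vector of $\theta^u$. The products of the $Y_j$ over sets of items form a basis for the functions of the responses. Under $\theta$, an anchor $Y_i$ has conditional mean $1$ if $\alpha_i=1$ and $u_i$ if $\alpha_i=0$. Every other $Y_j$ has conditional mean $\xi_j$. Under $\theta^u$, every $Y_j$ has conditional mean $\xi_j$.

Take a set $T$ of anchors and a set $A$ of other items, and let $S=\bigcup_{j\in A}S_j$. With $y$ ranging over the subsets of $[K]\setminus S$, the preceding facts and (6) give

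$$E_\theta\prod_{j\in T\cup A}Y_j=\sum_yp(y)\,u^{y\cap T},\qquad E_{\theta^u}\prod_{j\in T\cup A}Y_j=\sum_y\sum_{z\subseteq S}p(z\cup y)\,u^zu^{y\cap T}.$$

The difference is $\sum_yu^{y\cap T}F^p_{S,y}(u)$, and this defines $\Lambda$. For fixed $S$, the matrix $(u^{y\cap T})_{T,y\subseteq[K]\setminus S}$ is a Kronecker product of the invertible matrices $\left(\begin{smallmatrix}1&1\\1&u_i\end{smallmatrix}\right)$. So $\Lambda$ has full column rank.

The case $A=\emptyset$ shows that the anchors have the same joint distribution under $\theta^u$ as under $\theta$. By (18), that distribution and the item parameters determine the population. Hence $(\theta^u)^{u'}=\theta^{u''}$, where $u''$ is chosen to match the guessing parameters.

*Part (ii).* We have $g'_j\le E_{\theta'}R_j\le E_\theta R_j+\Delta$ and $E_\theta R_j<c_j$. So for small $\Delta_0$, every $c_j-g'_j$ is bounded below by a positive constant. In particular, $u$ stays in a compact subset of $(-\infty,1)^G$.

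Each identity (4) holds up to $O(\Delta)$ when the expectation is taken under $\theta$. For $j>K$, let

$$\Omega_j=\prod_{l>K,\ l\ne j}(R_l-g_l).$$

By A5, the items in this product cover all attributes. So $E_\theta(\Omega_j\mid\boldsymbol\alpha)$ is a positive multiple of the indicator that $\boldsymbol\alpha=\mathbf 1$. We use (4) three times.

1. For an anchor $i$, choose $j>K$ with $i\in S_j$. Then (4) for $(i,\{j\},\Omega_j)$ gives $(c'_i-c_i)(c_j-g'_j)=O(\Delta)$.
2. For $j>K$, (4) for $(j,[K],\Omega_j)$ gives $(c'_j-c_j)\prod_{i\le K}(c_i-g'_i)=O(\Delta)$. Together with the first step, this shows that $|\mathbf c'-\mathbf c|=O(\Delta)$.
3. If $l>K$, or if $l$ is the anchor of an attribute in $H$, there is an item $j\ne l$ with $S_j\subseteq S_l$. Use (4) for $(j,\{l\},1)$ and replace $c'_j$ by $c_j$. This gives $\delta_jP_\theta(\xi_j=0)(g_l-g'_l)=O(\Delta)$.

For $i\in G$, we have $g'_i=g^u_i$ by the choice of $u$. Thus the item parameters of $\theta'$ and $\theta^u$ differ by $O(\Delta)$. So do their anchor distributions and, by (18), their populations. This proves that $|\theta'-\theta^u|\le C\Delta$.

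It follows that $\|P_{\theta^u}-P_\theta\|=O(\Delta)$, and part (i) gives $|F^p(u)|=O(\Delta)$. The last inequality follows from $|\theta^u-\theta|=O(|u|)$. ■

**Proof of Proposition 3.** Suppose that $P_{Q',\theta'}=P_{Q,\theta}$, and let $S'_j$ be the rows of $Q'$. We apply (4) to $(Q',\theta')$ and evaluate the expectations under $(Q,\theta)$. Since $g'_j\le ER_j\le c'_j$ and $g_j<ER_j<c_j$, we have $c_j>g'_j$ and $c'_j>g_j$. By (8), $g'_i<(c_i+g_i)/2$ for each anchor. So $u_i=(g_i-g'_i)/(c_i-g'_i)$ satisfies $|u_i|<1$ for $i\in G$.

For $i\in[K]$, let $\Pi_i=\prod_{l\le K,\ l\ne i}(R_l-g'_l)$. Let $h_i$ be the product of $R_l-g_l$ over one pure item $l>K$ for each attribute in $H\setminus\{i\}$. For some $C_i>0$,

$$E\big[(1-\alpha_i)\,\Pi_i\,h_i\big]=C_i\sum_{z\subseteq G\setminus\{i\}}p(z\cup\{i\})\,u^z>0, \tag{22}$$

where the inequality follows from (8).

*The first $K$ rows.* Suppose that $S'_i\subseteq\bigcup_{l\le K,\ l\ne i}S'_l$ for some $i\le K$. Then $E[(c'_i-R_i)\Pi_ih]=0$ for every function $h$ of the non-anchor responses. The choice $h=\prod_{l>K}(R_l-g_l)$ gives $c'_i=c_i$. The choice $h=h_i$ then contradicts (22). So each of the first $K$ rows of $Q'$ contains an attribute that is absent from the other $K-1$. These rows therefore form a permutation matrix, and we may assume that $S'_i=\{i\}$ for $i\le K$.

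*No required attribute is missing.* Suppose that $j>K$ and $i\in S_j\setminus S'_j$. Item $j$ does not occur in $h_i$. Apply (4) for $(j,[K]\setminus\{i\},(c_i-R_i)h_i)$. Because $\alpha_i=0$ forces $\xi_j=0$, the expectation equals $(c'_j-g_j)\delta_i$ times (22). This is positive, a contradiction. Hence $S_j\subseteq S'_j$.

*No attribute is added.* Fix $j>K$. For each $i\in S'_j$, (4) for $(i,\{j\},\Omega_j)$ gives $c'_i=c_i$. Then (4) for $(i,\{j\},1)$ reads $E[(c_i-R_i)(R_j-g'_j)]=0$. Taking $i\in S_j$ shows that $g'_j=g_j$. If some $i\in S'_j\setminus S_j$ existed, we would obtain $\delta_i\delta_jP(\alpha_i=0,\ \xi_j=1)=0$, contrary to the positivity of $\mathbf p$. Thus $S'_j=S_j$ for all $j$. ■

**Proof of Proposition 4.** In each term of the determinant $D_d$, the $d$ subscripts sum to $d(d-1)$. They all equal $d-1$ only in the antidiagonal term. Every other term therefore contains a factor $m_s$ with $s\le d-2$. For $d\ge2$ this gives

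$$D_d=\pm m_{d-1}^d+\sum_{s\le d-2}m_sW_{d,s}, \tag{23}$$

where the polynomials $W_{d,s}$ vanish at $0$.

Suppose that $\mathbf f(w)=0$. Then $m_0=0$. If $m_0=\dots=m_{d-2}=0$ for some $d\le k$, then $f_d=\pm m_{d-1}^d$, so $m_{d-1}=0$. Thus $m_0=\dots=m_{k-1}=0$. These $k$ linear forms have a Vandermonde coefficient matrix, so $w=0$.

The linear parts of $f_2,\dots,f_k,m_{k-1}$ are $m_0,\dots,m_{k-1}$. Hence $(v,t)$ is an analytic coordinate system near $0$. Restrict all functions to the curve $v=0$, where they become power series in $t$. We show by induction on $d=2,\dots,k$ that

$$m_{d-2}=\psi_d(t)\,m_{d-1}^d,\qquad\psi_d(0)\ne0.$$

By the earlier steps of the induction, each of $m_0,\dots,m_{d-2}$ is divisible by $m_{d-2}$ as a power series. The equation $f_d=0$ and (23) then give $m_{d-2}\{1+O(t)\}\pm m_{d-1}^d=0$, as required.

Since $m_{k-1}=t$, the restriction $\varphi(t)$ of $f_1=m_0$ vanishes to order exactly $2\cdot3\cdots k=k!$. Smoothness gives $f_1=\varphi(t)+O(|v|)$. Hence $|t|^{k!}+|v|\le C|\mathbf f|$ near $0$, which proves the last assertion. ■

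**Proof of Proposition 5.** Put $D=e^nn!$ and $\phi(t)=\min_{|x|=t}\Phi(x)$. A minimizer lies in the relative interior of some face of the cube $[-t,t]^n$. On that face, $n-\ell\ge1$ coordinates equal $\pm t$ and the others form a free vector $v\in\mathbb R^\ell$. Let $\Psi(t,v)$ be the restriction of $\Phi$ to the face. Then $(t,\phi(t))$ belongs to

$$Z=\{(t,y)\in\mathbb C^2:\ \Psi(t,v)=y\text{ and }\nabla_v\Psi(t,v)=0\text{ for some }v\in\mathbb C^\ell\}.$$

There are finitely many types of face, and so finitely many sets $Z$.

Each $Z$ is constructible. A complex polynomial has finitely many critical values, so $Z$ has finitely many points over each $t$ and has dimension at most one. Up to finitely many points, it is therefore a finite union of curves $\{W(t,y)=0\}$ with $W$ irreducible.

We claim that each $W$ has degree at most $D$ in $t$. For all but finitely many $y$, the slice of $Z$ at $y$ is finite and contains $\deg_tW$ distinct roots of $W(\cdot,y)$. Fix such a $y$, and let

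$$X=\{(t,v)\in\mathbb C^{\ell+1}:\ \Psi=y,\ \nabla_v\Psi=0\}.$$

The coordinate $t$ takes finitely many values on $X$, so it is constant on each irreducible component. Hence $X$ has at least $\deg_tW$ components.

The equations of $X$ have degree at most $e(n-\ell)$ in $t$ and at most $e$ in each $v_i$. Embed $(\mathbb P^1)^{\ell+1}$ by the Segre–Veronese map with these degrees. Its image has degree $(\ell+1)!\,(n-\ell)\,e^{\ell+1}\le D$, and $X$ is a Zariski open subset of a linear section of that image. By the refined Bézout theorem (Fulton, 1998, Example 12.3.1), a linear section of a projective variety of degree at most $D$ has at most $D$ irreducible components. This proves the claim.

For every small $t>0$, the point $(t,\phi(t))$ lies on one of these finitely many curves. That curve is not the line $y=0$, because $\phi(t)>0$. So $W(\cdot,0)$ is a nonzero polynomial of degree at most $D$. Consequently, for small $t>0$,

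$$at^D\le|W(t,0)|=|W(t,0)-W(t,\phi(t))|\le C\phi(t).\qquad■$$
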